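# How Large Must Swaps Be? Local Search for Clustering with Overlapping Demographic Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The representative $k$-median problem requires a minimum number of opened facilities from each of $\ell$ demographic groups. Zhang et al. (2024) proved that, when the groups are disjoint, local search with swaps of size $(\ell+1)^2$ is a $(4\ell+5)$-approximation. We determine how far this extends when the groups come from several attributes and therefore overlap. For every fixed number of groups per attribute, the least swap size with a bounded approximation ratio is exactly the Davenport constant of an explicit set of integer vectors. We further show that

(i) two attributes with equally many groups already require swaps of size $2^{\Theta(\ell)}$, even on the real line, and

(ii) for $\ell$ arbitrary groups the threshold is $\ell^{(1/2+o(1))\ell}$.

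The linear ratio does survive. For $\ell$ arbitrary groups and every fixed $\varepsilon>0$, swaps of size $\ell^{O(\ell)}$ give ratio $(1+\varepsilon)(4\ell+5)$.

## 1 Introduction

When cluster centers serve as a summary of a data set, each demographic group should appear among them. Thejaswi, Ordozgoiti, and Gionis (2021) modeled this by adding group quotas to $k$-median, and they proposed local-search heuristics for the resulting problem. Zhang et al. (2024) analyzed local search for $\ell$ disjoint groups. They showed that swaps of size $(\ell+1)^2$ give a bounded ratio and that swaps of size less than $\ell$ do not, and they asked about the range in between.

Disjoint groups describe a single attribute. A summary that must represent both race and age has two partitions to respect. We study the swap-size question in this setting.

**Definition 1 (multi-attribute REP-$k$-MED)** *A profile is a tuple $L=(\ell_1,\dots,\ell_a)$ of integers $\ell_b\ge2$, where attribute $b$ has $\ell_b$ groups. Put $\ell=\sum_b\ell_b$. A type is a vector in $\{0,1\}^\ell$ with exactly one $1$ in each attribute, so there are $N=\prod_b\ell_b$ types.*

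*An instance consists of clients $\mathcal C$ and facilities $\mathcal F$ located in a metric space with distance $d$, a type $g(i)$ for each $i\in\mathcal F$, an integer $k$, and quotas $r\in\mathbb Z_{\ge0}^\ell$. A set $\mathcal S$ of $k$ facilities is feasible if $g(\mathcal S):=\sum_{i\in\mathcal S}g(i)\ge r$. The goal is to minimize $\mathrm{cost}(\mathcal S)=\sum_{j\in\mathcal C}d(j,\mathcal S)$.*

Opening more facilities harms neither cost nor quotas, so we always open exactly $k$. The case $a=1$ is the problem of Zhang et al. We also consider *$\ell$ arbitrary groups*, where every vector of $\{0,1\}^\ell$ is allowed as a type.

A feasible $\mathcal S$ is *locally optimal for the $p$-swap heuristic* if no feasible $\mathcal S'$ with $|\mathcal S'\setminus\mathcal S|\le p$ is cheaper. The *locality gap* is the supremum of $\mathrm{cost}(\mathcal S)/\mathrm{OPT}$ over all instances with the given profile and all their local optima.

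### 1.1 Our Results

A *difference* is a vector $g-g'$, where $g$ and $g'$ are types. An *atom* is a nonempty multiset of differences that sums to zero and has no proper nonempty sub-multiset summing to zero. Let $D=D(L)$ be the largest size of an atom. In zero-sum theory, this is the *Davenport constant* of the set of differences.

**Theorem 1** *Fix a profile $L$. If $p<D$, the $p$-swap heuristic has an unbounded locality gap, even on the real line. If $p\ge D$, its locality gap is $O(D^2N^9)$.*

The next theorem evaluates the threshold.

**Theorem 2**

(i) *For one attribute, $D(\ell)=\ell$.*

(ii) *$(m^2-1)/2\le D(m,2)\le2m^2$.*

(iii) *$D(m,m)\ge3\cdot2^{m-1}-2$.*

(iv) *For $a\ge2$ attributes with $m$ groups each, $D=a^{\Theta(\ell)}$. As $a\to\infty$, we have $D=a^{(1/2+o(1))(\ell-a)}$ uniformly in $m$.*

(v) *For $\ell$ arbitrary groups, the least $p$ with a finite locality gap is $\ell^{(1/2+o(1))\ell}$. The lower bound holds on the real line.*

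Part (i) places the threshold for disjoint groups at the lower end of the interval left by Zhang et al. Part (iii) shows that their theorem cannot be extended to two attributes with any swap size polynomial in $\ell$, whatever ratio one accepts. For example, two attributes with eight groups each need swaps of size at least $382$, whereas $(\ell+1)^2=289$.

Once the swaps are large enough, overlap costs almost nothing in the ratio.

**Theorem 3** *For every profile and every $\varepsilon\in(0,1)$, there is $p=(DN/\varepsilon)^{O(1/\varepsilon)}$ for which the locality gap is at most $(1+\varepsilon)(4(\ell-a)+5)$. For $\ell\ge2$ arbitrary groups and fixed $\varepsilon$, some $p=\ell^{O(\ell)}$ gives a gap of at most $(1+\varepsilon)(4\ell+5)$.*

These results concern the quality of local optima, not the time needed to reach them. We do not claim that the ratios are optimal.

### 1.2 Our Techniques

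The lower bound replaces the cycle in the examples of Krishnaswamy et al. (2011) and Zhang et al. (2024) with an arbitrary atom. Long atoms come from a doubling construction and from the ill-conditioned matrices of Alon and Vũ (1997).

The harder direction is that atoms are the only obstruction. Atoms split the passage from a local optimum to a global one into small feasible swaps. These swaps ignore the metric, so they may close a facility without opening the facilities that its clients need. At $p=D$ there is no room to merge them.

We use the idea of Zhang et al. of weighting swaps by levels, with two additions. First, facilities of equal type are randomly permuted among the swaps, which creates the levels. Second, each facility that needs a replacement gets one chosen to give a strict gain when the levels give none.

For Theorem 3 we merge swaps of similar scale, using a standard random shift of the scale boundaries. A linear-dependence argument then shows that only $O(\ell)$ levels are needed, although there may be exponentially many types.

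### 1.3 Related Work

Multi-swap local search has ratio $3+\varepsilon$ for $k$-median (Arya et al. 2001) and $5+\varepsilon$ for red-blue median (Friggstad and Zhang 2016). Our client reassignments follow Gupta and Tangwongsan (2008) and Hajiaghayi, Khandekar, and Kortsarz (2012).

For overlapping groups, Thejaswi, Ordozgoiti, and Gionis (2021) proved that feasibility is NP-hard and observed that $\ell-1$ simultaneous swaps can be necessary. Thejaswi et al. (2022) gave approximation algorithms parameterized by both $k$ and $\ell$. Hardness does not rule out swap sizes polynomial in $\ell$, since such neighborhoods already take exponential time to search. We know of no earlier superlinear lower bound on the swap size, and of no sufficient swap size that depends only on $\ell$. Mahabadi, Narayanan, and Sivashankar (2026) use local search with overlapping quotas for a different objective, max-min diversification.

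For binary attributes, $D$ is the Davenport constant of the box $\{-1,0,1\}^a$, studied by Plagne and Tringali (2015). Our upper estimate of $D$ is the standard circuit bound for Graver bases (Sturmfels 1996).

## 2 The Approximation Guarantees for Swaps of Size at Least $D$

In this section we prove the upper bound in Theorem 1, and then Theorem 3.

Let $\mathcal S$ be locally optimal and $\mathcal O$ optimal. For a client $j$, let $s_j\in\mathcal S$ and $o_j\in\mathcal O$ be its nearest facilities, at distances $S_j$ and $O_j$. Put $G_j=\max\{S_j-O_j,0\}$.

For $o\in\mathcal O$, let $\tau(o)$ be a nearest facility of $\mathcal S$, with $\tau(o)=o$ if $o\in\mathcal S$. Put $\rho(o)=d(o,\tau(o))$. The triangle inequality gives
$$\rho(o_j)\le S_j+O_j\qquad\text{and}\qquad S_j\le O_j+\rho(o_j).\tag{1}$$

Call $s\in\mathcal S$ a *hub* if $\tau^{-1}(s)\neq\emptyset$. Each hub receives a *partner* $\gamma(s)\in\tau^{-1}(s)$, with $\gamma(s)=s$ if $s\in\mathcal O$. Sections 2.3 and 2.4 choose the other partners in different ways. The facilities of $\mathcal O$ that are not partners are *loose*, and none of them lies in $\mathcal S$.

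Write $g_1,\dots,g_N$ for the types and $u_t$ for the number of loose facilities of type $t$. Number the types so that $u_1\le\dots\le u_N$. Let $Z(s,t)$ be the set of loose facilities of type $t$ in $\tau^{-1}(s)$.

### 2.1 Constructing Test Swaps from Atoms

A swap $\mathcal V=(\mathcal V^-\mid\mathcal V^+)$, with $\mathcal V^-\subseteq\mathcal S$ and $\mathcal V^+\subseteq\mathcal O$, produces $(\mathcal S\setminus\mathcal V^-)\cup\mathcal V^+$. It is *valid* if this set is feasible and $\mathcal V^+$ contains the partner of each hub in $\mathcal V^-$.

**Lemma 1** *There is a family of swaps, called blocks, such that*

(i) *the sets $\mathcal V^-$ partition $\mathcal S$ and the sets $\mathcal V^+$ partition $\mathcal O$,*

(ii) *each block has $|\mathcal V^-|=|\mathcal V^+|\le D$, and*

(iii) *every union of blocks is valid.*

**Proof** Pair each hub with its partner, and pair the remaining members of $\mathcal S$ arbitrarily with the loose facilities. Give the pair $(s,o)$ the difference $g(o)-g(s)$.

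The coordinates of $g(\mathcal S)-g(\mathcal O)$ sum to zero within each attribute. This vector is therefore a sum, without cancellation in any coordinate, of vectors $e_x-e_y$, where $x$ and $y$ are groups of one attribute. These vectors are differences. We call them *tokens*.

The pairs and tokens together sum to zero, so they can be partitioned into atoms. The pairs in each atom form a block. A union of blocks changes the vector of group counts to $g(\mathcal S)$ minus a sum of some of the tokens. In each coordinate the result lies between $g(\mathcal S)$ and $g(\mathcal O)$, so it is at least $r$. No facility is counted twice, because each member of $\mathcal S\cap\mathcal O$ is paired with itself. □

A place occupied in a block by a loose facility of type $t$ is a *slot* of type $t$. Lemma 1 remains true if we permute the loose facilities of each type among their slots.

### 2.2 Bounding the Change in Cost

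A client $j$ is *exposed* by $\mathcal V$ if $s_j,\tau(o_j)\in\mathcal V^-$ and $o_j\notin\mathcal V^+$.

**Lemma 2** *Every valid swap with $|\mathcal V^+|\le p$ satisfies*
$$0\le-\sum_{j:\,o_j\in\mathcal V^+}G_j+\sum_{j:\,s_j\in\mathcal V^-}2O_j+\sum_{j\text{ exposed}}\rho\big(\gamma(\tau(o_j))\big).\tag{2}$$

**Proof** We bound the change in each client's cost.

Suppose that $o_j\in\mathcal V^+$. The change is at most $-G_j$ if $s_j\notin\mathcal V^-$, and at most $O_j-S_j\le-G_j+2O_j$ otherwise.

Suppose that $o_j\notin\mathcal V^+$ and $s_j\in\mathcal V^-$. By (1), $d(j,\tau(o_j))\le S_j+2O_j$. If $j$ is not exposed, then $\tau(o_j)$ remains open. Otherwise its partner is open, at a further distance $\rho(\gamma(\tau(o_j)))$.

All other clients can stay at $s_j$. The total change is nonnegative by local optimality. □

### 2.3 Organizing the Blocks into Levels

Assume $p\ge D$. Let $n(o)$ be the number of clients with $o_j=o$, and put $c(o)=n(o)\rho(o)$. For a hub $s$, let $n_s$ and $C_s$ be the sums of $n(o)$ and $c(o)$ over $\tau^{-1}(s)$. Choose $\gamma(s)$ to attain
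$$\mu_s=\min_{o\in\tau^{-1}(s)}\rho(o)\,(n_s-n(o)).$$
If $s\in\mathcal O$, then $s$ itself attains this minimum. An exposed client never has $o_j=\gamma(\tau(o_j))$. Hence the last sum in (2) is at most the sum of $\mu_s$ over the hubs in $\mathcal V^-$.

**Lemma 3** *For every hub $s$ and every $o\in\tau^{-1}(s)$, we have $\mu_s^2\le C_s^2-c(o)^2$.*

**Proof** We may assume $n_s>0$. Put $x_o=n(o)/n_s$. The definition of $\mu_s$ gives $c(o)(1-x_o)\ge\mu_sx_o$ for every $o\in\tau^{-1}(s)$. Equivalently,
$$(\mu_s+c(o))(1-x_o)\ge\mu_s.$$
It also gives $c(o)\ge\mu_sx_o$. Summing these last inequalities yields $C_s\ge\mu_s$ and $C_s-c(o)\ge\mu_s(1-x_o)$. Therefore
$$(C_s-c(o))(C_s+c(o))\ge\mu_s(1-x_o)(\mu_s+c(o))\ge\mu_s^2.\qquad\square$$

Set
$$K=4DN^2,\qquad M=8N^2K,\qquad\eta=\frac1{4NM^2}.$$
The *level* of a block is the least value of $t-1$ such that the block closes a hub $s$ with $|Z(s,t)|\ge K$. If there is no such $t$, its level is $N$. A block of level $\lambda$ has *weight* $1+\eta\lambda\in[1,2]$.

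Now permute the loose facilities of each type uniformly at random among their slots. This does not change the levels of the blocks. Write $w(s)$ for the weight of the block closing $s$, and $w(o)$ for the weight of the block opening $o$.

**Lemma 4** *Every hub $s$ satisfies*
$$\sum_{o\in\tau^{-1}(s)}\mathbb E[w(o)]\,c(o)-w(s)\mu_s\ge\eta C_s/4.$$

**Proof** Suppose first that some $o\in\tau^{-1}(s)$ has $c(o)\ge C_s/M$. Lemma 3 gives $C_s-\mu_s\ge C_s/(2M^2)$. The left side is then at least
$$C_s-(1+\eta N)\mu_s\ge C_s/(4M^2)\ge\eta C_s/4.$$

Suppose instead that every $o\in\tau^{-1}(s)$ has $c(o)<C_s/M$. For each $t$, at most $\sum_{t'\le t}u_{t'}/K\le Nu_t/K$ blocks have level below $t$. They contain at most $DNu_t/K=u_t/(4N)$ slots.

If $|Z(s,t)|\ge K$, the block of $s$ has level at most $t-1$. Each $o\in Z(s,t)$ therefore lands at a higher level than $s$ with probability at least $1-1/(4N)$. Consequently,
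$$\mathbb E[w(o)]-w(s)\ge\eta\Big(1-\frac{N+1}{4N}\Big)\ge\frac\eta2.$$
There are at most $NK$ other members of $\tau^{-1}(s)$, including the partner. They carry at most a $1/(8N)$ fraction of $C_s$, and each has $w(o)-w(s)\ge-\eta N$. Since $\mu_s\le C_s$, the left side is at least
$$\eta C_s\Big(\frac12-\frac1{16N}-\frac18\Big)\ge\eta C_s/4.\qquad\square$$

**Proof (of the upper bound in Theorem 1)** Multiply (2) by the weight of the block, sum over the blocks, and take expectations. By (1), $G_j\ge\rho(o_j)-2O_j$. Since the weights are at most $2$, Lemma 4 gives
$$0\le8\,\mathrm{OPT}-\frac\eta4\sum_sC_s.$$
Applying (1) again,
$$\mathrm{cost}(\mathcal S)\le\mathrm{OPT}+\sum_sC_s\le(1+32/\eta)\,\mathrm{OPT}=O(D^2N^9)\,\mathrm{OPT}.\qquad\square$$

### 2.4 Merging Blocks to Obtain a Linear Ratio

We now prove Theorem 3. We may assume that $\varepsilon$ is smaller than a suitable absolute constant. Put
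$$\delta=\varepsilon/N,\qquad Q=2D^2N^2/\varepsilon,\qquad R=Q^{1/\varepsilon},$$
and assume $p\ge25D^2N^2R^2/\delta$. This bound is $(DN/\varepsilon)^{O(1/\varepsilon)}$.

Choose $\gamma(s)$ to be a member of $\tau^{-1}(s)$ nearest to $s$, and take the blocks of Lemma 1. By (1), each exposed client now contributes at most $S_j+O_j$ to the last sum in (2).

Call type $t$ *dependent* if $u_t\ge Q$ and $g_t$ lies in the linear span of $\{g_{t'}:u_{t'}\ge Qu_t\}$. Such types offer almost no gain.

**Lemma 5** *The sum of $G_j$ over the clients for which $o_j$ is loose and of dependent type is at most $2\varepsilon\,\mathrm{cost}(\mathcal S)$.*

**Proof** Fix a dependent type $t$. Take a minimal set of types with $u_{t'}\ge Qu_t$ whose span contains $g_t$. Together with $g_t$, they satisfy a linear relation that is unique up to scaling. Write this relation with coprime integer coefficients. It says that two disjoint multisets of types, $P\ni t$ and $P'$, have equal sums.

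Every type has $a$ ones, so $|P|=|P'|$. Pairing $P$ with $P'$ gives a zero-sum multiset of differences. By uniqueness and coprimality it is an atom, so $|P|\le D$.

Choose uniformly at random distinct loose facilities whose types form $P'$. Let $\mathcal U$ be the union of their blocks. It opens at most $D^2$ facilities, and it contains any given block with probability at most $D^2/(Qu_t)$.

In $\mathcal U^+$, replace the chosen facilities with uniformly random distinct loose facilities outside $\mathcal U^+$ whose types form $P$. Enough are available, since $Q\ge D^2+D$. The group counts do not change, so the new swap is valid. It opens each loose facility of type $t$ with probability at least $1/u_t$. Taking expectations in (2) gives
$$\sum_{j:\,o_j\text{ loose of type }t}G_j\le\frac{D^2}Q\sum_j(S_j+3O_j)\le\frac{2\varepsilon}{N^2}\,\mathrm{cost}(\mathcal S).$$
Summing over $t$ proves the lemma. □

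**Scales and bands.** The *scale* of a block is the minimum of the following numbers:

- $u_t$, for each type $t$ of which the block has a slot;
- $u_t/|Z(s,t)|$, for each hub $s$ that it closes and each $t$ with $Z(s,t)\ne\emptyset$.

An empty minimum is infinite. Finite scales lie in $[1,u_N]$.

At most $2Ny$ blocks have scale at most $y$. Indeed, the types with $u_t\le y$ have at most $Ny$ slots, and for each $t$ at most $y$ hubs have a nonempty $Z(s,t)$ of size at least $u_t/y$. Since $2ND/Q\le\delta$, we obtain the following.

**Fact 1** *All but $\delta u_t$ slots of type $t$ lie in blocks whose scale is in $[u_t/Q,u_t]$. Every hub $s$ with $Z(s,t)\neq\emptyset$ lies in a block of scale at most $u_t$.*

Draw $\xi$ uniformly from $[0,1)$. The *band* of a number $y>0$ is $\beta(y)=\lfloor\varepsilon\log_Qy+\xi\rfloor$. The band of a block of finite scale is the band of its scale. Call a type with $u_t\ge1$ *split* if $\beta(u_t/Q)<\beta(u_t)$. Each such type is split with probability $\varepsilon$, and the two bands then differ by one.

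**Lemma 6** *For each $\xi$, we can merge the blocks within each band into swaps of size at most $p$, and randomly refill the slots, so that every $o\in Z(s,t)$ satisfies the following with probability at least $1-3\delta$.*

(i) *If $t$ is not split, then $o$ lies in band $\beta(u_t)$. If $s$ lies in that band too, then $o$ and $s$ are in the same swap.*

(ii) *If $t$ is split, then $o$ lies in band $\beta(u_t)$ or $\beta(u_t)-1$.*

**Proof** We use the Steinitz lemma (Grinberg and Sevastyanov 1980): vectors in $\mathbb R^n$ of norm at most $B$ that sum to zero can be ordered so that every prefix sum has norm at most $nB$. This holds for every norm, and we use the maximum norm.

A band is an interval $[x,xR)$, and it contains at most $2NxR$ blocks. For each of these blocks and each type with $u_t\in[x,xR)$, record two numbers:

- its *supply*, the number of its slots of type $t$;
- its *demand*, the sum of $|Z(s,t)|$ over its hubs.

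Since $|Z(s,t)|\le u_t/x\le R$, each block gets a vector with at most $2N$ coordinates, all in $[0,DR]$.

Subtract the mean vector and order the blocks by the Steinitz lemma. Cut this order into
$$q=\max\{1,\lfloor\delta x/(6NDR)\rfloor\}$$
intervals whose lengths differ by at most one, and merge each interval into a swap. Since $q\ge\delta x/(12NDR)$, each swap has size at most $D(2NxR/q+1)\le p$. Each of its supplies and demands is within $E=(4N+1)DR$ of a $1/q$ share of the band's total.

Let $t$ be a type that is not split and has $u_t\in[x,xR)$. Each $o\in Z(s,t)$ whose hub is in this band *requests* the swap closing $s$. The other loose facilities of type $t$ spread their requests evenly over the $q$ swaps.

If $q>1$, then $E+1\le\delta u_t/q$. Each swap therefore receives at most $(1+\delta)u_t/q$ requests, and by Fact 1 it has at least $(1-2\delta)u_t/q$ slots of type $t$. Both bounds also hold for $q=1$. Each swap grants as many requests as it can, chosen uniformly at random. The remaining facilities fill the remaining slots of their type arbitrarily. Each request is granted with probability at least $1-3\delta$, which proves (i).

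For split types, use a uniformly random permutation and apply Fact 1. □

Blocks of infinite scale remain separate swaps.

**Weights.** Scan the types with $u_t\ge1$ in nonincreasing order of $u_t$, and greedily select a basis of their span. The span of all types has dimension $\ell-a+1$, so at most that many types are selected. For each selected type $t$, *mark* the bands $\beta(u_t/Q)$ and $\beta(u_t)$.

Let $H$ be the number of marked bands, or $1$ if there are none. Then
$$H\le2N\qquad\text{and}\qquad\mathbb E[H]\le(1+\varepsilon)(\ell-a+1).\tag{3}$$
If $u_t\ge Q$ and $t$ is not dependent, then some selected type $t'$ has $u_t\le u_{t'}<Qu_t$. Hence the band $\beta(u_t)$ is marked.

Give a swap weight $1$ plus the number of marked bands at or below its own band. Swaps of infinite scale get weight $1$. All weights lie in $[1,H+1]$. When there are loose facilities, the band $\beta(u_N)$ is marked, so swaps below it have weight at most $H$.

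**Proof (of Theorem 3)** Add the inequalities (2) with these weights. Let $X_j$ be the total contribution of client $j$, so that $\sum_jX_j\ge0$. We bound $S_j+X_j$ using $S_j\le G_j+O_j$.

If no swap exposes $j$, then
$$S_j+X_j\le(2H+3)O_j\le(4H+1)O_j.$$

Otherwise $o_j$ is loose, say $o_j\in Z(s,t)$, and $w(s_j)=w(s)$. Thus
$$S_j+X_j\le(1+w(s)-w(o_j))\,G_j+(1+4w(s))\,O_j.\tag{4}$$
There are three cases.

1. *The conclusion of Lemma 6 holds for $o_j$, and $t$ is not split.* Since $o_j$ and $s$ are in different swaps, Fact 1 puts $s$ in a band below $\beta(u_t)=\beta(u_t/Q)$. Hence $w(s)\le H$. Scales are at least $1$, so also $u_t>Q$. If $t$ is not dependent, then $w(o_j)\ge w(s)+1$, and (4) is at most $(4H+1)O_j$. If $t$ is dependent, then $w(o_j)\ge w(s)$, and (4) exceeds that bound by at most $G_j$.

2. *The conclusion holds, and $t$ is split.* This has probability at most $\varepsilon$. Here $w(o_j)\ge w(s)-1$, so the excess over $(4H+1)O_j$ is at most $2G_j+4O_j$.

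3. *The conclusion fails.* This has probability at most $3\varepsilon/N$, and the excess is at most $(2N+1)G_j+4O_j$.

Sum over the clients, take expectations, and apply Lemma 5. This gives
$$\mathrm{cost}(\mathcal S)\le(4\,\mathbb E[H]+1)\,\mathrm{OPT}+O(\varepsilon)\,\mathrm{cost}(\mathcal S),$$
with an absolute implied constant. The first assertion follows from (3) after rescaling $\varepsilon$.

For $\ell$ arbitrary groups, regard each group and its complement as a binary attribute, with quota zero on the complement. There are then $2\ell$ groups and $\ell$ attributes, so the ratio is $(1+\varepsilon)(4\ell+5)$. Moreover, $N=2^\ell$, and Lemma 8 below gives $D\le(128\ell)^{\ell/2}$. □

## 3 The Locality Gap of the $(D-1)$-Swap Heuristic

In this section we prove the lower bound in Theorem 1, and then Theorem 2.

### 3.1 Constructing the Bad Instances

The following lemma applies both to attributes and to arbitrary groups.

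**Lemma 7** *Let $v_1,\dots,v_k$ be differences that sum to zero, where $k\ge2$. Suppose that every index set $I\ni k$ with $\sum_{i\in I}v_i\ge0$ has more than $p$ elements. Then the $p$-swap heuristic has an unbounded locality gap on the real line.*

**Proof** Fix $T\ge2$. Create facilities $s_i$ and $o_i$ with $g(o_i)-g(s_i)=v_i$. For $i<k$, put both at the point $iT$. Put $o_k$ at $kT$ and $s_k$ at $0$. Place one client at each of $T,2T,\dots,kT$, and one at $T+1$.

Let $\mathcal S=\{s_1,\dots,s_k\}$ and $\mathcal O=\{o_1,\dots,o_k\}$, and set $r=g(\mathcal S)=g(\mathcal O)$. Both sets are feasible, with costs $T+1$ and $1$.

Every solution pays at least $1$ for the client at $T+1$. A solution cheaper than $\mathcal S$ must therefore open a facility at each of $T,\dots,kT$. It arises from $\mathcal S$ by replacing $s_i$ with $o_i$ for all $i$ in some set $I\ni k$. Feasibility requires $\sum_{i\in I}v_i\ge0$, so $|I|>p$. Thus $\mathcal S$ is locally optimal, and $T$ is arbitrary. □

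**Proof (of the lower bound in Theorem 1)** Take an atom of size $D$. The coordinates of every difference sum to zero, so a nonnegative sum of differences is zero. By minimality, the only set $I$ in Lemma 7 is the whole atom. The lemma therefore applies to every $p<D$. □

For attributes, the example does not depend on zero quotas or on a disconnected feasible region.

- Additional pairs with $v_i=0$ make all quotas positive.
- We may also add $k$ facilities of every type at the point $0$, without affecting the proof. Any two feasible solutions are then connected by feasible swaps of size at most two. Single swaps move all open facilities to $0$, and a swap of size two exchanges the values of one attribute between two of them.

### 3.2 Estimating the Threshold

Deleting the last coordinate of each attribute preserves all linear relations among differences. It leaves $h=\ell-a$ *reduced coordinates*. In these coordinates, the differences are exactly the $\{0,\pm1\}$-vectors with at most one $+1$ and at most one $-1$ in each attribute.

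**Lemma 8** *Every profile satisfies $D\le(128a)^{h/2}$.*

**Proof** Let the columns of a matrix $B$ be the distinct differences in reduced coordinates. There are at most $N^2\le4^h$ columns, each of Euclidean norm at most $\sqrt{2a}$.

Consider the cone $\{x\ge0:Bx=0\}$. The primitive integer generator of an extreme ray has at most $h+1$ nonzero entries. By Cramer's rule and Hadamard's inequality, each is at most $(2a)^{h/2}$.

By Carathéodory's theorem, the multiplicity vector of an atom is a nonnegative combination of at most $4^h$ such generators. Minimality forces every coefficient to be at most $1$. Hence $D\le4^h(h+1)(2a)^{h/2}\le(128a)^{h/2}$. □

We also use a theorem of Alon and Vũ (1997). For every $n$, there is an invertible $n\times n$ matrix $A_n$ with entries in $\{0,1\}$ whose inverse has an entry of absolute value $\chi_n\ge n^{(1/2-o(1))n}$. After permuting rows and columns, we may assume that this is the $(1,1)$ entry.

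**Proof (of Theorem 2)**

(i) Differences are arcs, possibly loops, on $\ell$ vertices. A multiset of arcs sums to zero exactly when it is a union of directed cycles. The atoms are therefore the simple cycles, and the longest has length $\ell$.

(ii) Differences are now arcs on $m$ vertices with labels in $\{0,\pm1\}$. Put $u=\lfloor m/2\rfloor$. Take two directed cycles with exactly one common vertex: one of length $u$ with labels $+1$, and one of length $u+1$ with labels $-1$. Then $u+1$ copies of the first and $u$ copies of the second form an atom of size $2u(u+1)\ge(m^2-1)/2$.

Conversely, decompose an atom into simple cycles. Their label sums form a minimal zero-sum sequence of integers in $[-m,m]$. Such a sequence has at most $2m$ terms, because it can be ordered so that its partial sums are distinct and lie in $(-m,m]$. Each cycle has at most $m$ arcs, so $D\le2m^2$.

(iii) Let $e_1,\dots,e_m$ and $f_1,\dots,f_m$ be the unit vectors of the two attributes. Take $x_0$ copies of $e_m-e_1$. For $1\le i<m$, take
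$$x_i\text{ copies of }(e_i-e_{i+1})+(f_m-f_i),\qquad y_i\text{ copies of }(e_i-e_m)+(f_i-f_m).$$
The sum vanishes exactly when $x_i=y_i$ and $x_{i-1}=x_i+y_i$ for all $1\le i<m$. The nonnegative integer solutions are the multiples of the one with $x_i=2^{m-1-i}$. That solution is an atom of size
$$2^{m-1}+2(2^{m-1}-1)=3\cdot2^{m-1}-2.$$

(iv) Lemma 8 gives the upper bounds. For the lower bounds, index the reduced coordinates by $(b,i)$, where $b\le a$ and $i<m$. Form a block-diagonal matrix from $m-1$ copies of $A_a$, with copy $i$ on the rows $(\cdot,i)$. For $i<m-1$, put an extra $-1$ in row $(1,i+1)$ of the first column of copy $i$. Finally, append the column $-e_{(1,1)}$. Every column is a difference.

Consider a kernel vector with coefficient $x_0$ on the appended column and coefficients $x^{(i)}$ on copy $i$. It satisfies
$$A_ax^{(1)}=x_0e_1,\qquad A_ax^{(i+1)}=x^{(i)}_1e_1.$$
The kernel is therefore one-dimensional, and $|x_1^{(m-1)}|=\chi_a^{m-1}|x_0|$. Negate columns as needed to make its primitive integer generator nonnegative. This generator is an atom, so
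$$D\ge\chi_a^{m-1}\ge a^{(1/2-o(1))a(m-1)}.$$
Since $a(m-1)=\ell-a\ge\ell/2$, this gives $a^{\Omega(\ell)}$ for all sufficiently large $a$. For bounded $a\ge2$, part (iii) gives $D\ge2^m=a^{\Omega(\ell)}$.

(v) For the upper bound, pass to $\ell$ binary attributes as in Section 2.4, and apply Theorem 1 and Lemma 8.

For the lower bound, start from $A=A_\ell$. Negate rows of $A$ so that the first row of $A^{-1}$ is nonnegative. Then negate columns other than the first so that $x=A^{-1}e_1\ge0$. This leaves the first row of $A^{-1}$ unchanged.

Choose a positive integer $q$ with $qx$ integral. Take $qx_i$ copies of column $i$ for each $i$, followed by $q$ copies of $-e_1$. These vectors sum to zero, and each is a difference of two vectors in $\{0,1\}^\ell$.

Consider a sub-multiset that contains the last vector and has a nonnegative sum. Its multiplicities satisfy $Ay\ge y_0e_1$ with $y_0\ge1$. Multiplying by the first row of $A^{-1}$ gives $y_1\ge\chi_\ell$. Lemma 7 therefore applies to every $p<\chi_\ell$. □

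## 4 Conclusions

For representative $k$-median with several attributes, local search has a bounded ratio exactly when the swap size reaches the Davenport constant of the type differences. This threshold is $\ell$ for one attribute and exponential in $\ell$ for two attributes of equal size. For $\ell$ arbitrary groups, the threshold is $\ell^{(1/2+o(1))\ell}$. The linear ratio of Zhang et al. thus extends to overlapping groups, while their polynomial swap size cannot.

For $a\ge2$, we leave open whether the ratio is already polynomial in $\ell$ at $p=D$, and what the exact exponential growth rate of $D(m,m)$ is.
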